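\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\fg}{\mathfrak g}
\newcommand{\sH}{\mathsf H}
\newcommand{\G}{\mathtt G}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}

\title{Gradient Guidance on Curved Manifolds:\\
Extrapolation and Global Optimization by Self-Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

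\begin{document}
\maketitle

\begin{abstract}
Guided diffusion is used to search for designs that are better than the training data and obey the same hidden constraints. Guo et al.\ (2024) proved that this works when the constraints are linear, the score is linear, and the objective is concave and evaluated at the mean sample. We prove that it works for curved constraints, nonlinear learned scores, nonconcave objectives and individual samples. The data are finitely many points from an arbitrarily small patch of an unknown manifold cut out by polynomials, and the score is fitted over polynomials of the same degree. Guidance alone can then fail: on the sphere, no locally bounded guidance reaches the hemisphere opposite the data. Alternating look-ahead guidance with fine-tuning on self-generated samples succeeds. With high probability, every sample lies exactly on the manifold. In the limit of many rounds and a small weight on the pre-training data, the samples follow an explicit Gibbs law, whose prior is built from the Christoffel function of the data. On a compact manifold they therefore approach the global maximum of every smooth objective, however far it is from the data. The rate is $\tilde{\mathcal O}(1/K)$ under a Polyak--{\L}ojasiewicz inequality, and the guarantees for the limit law survive noise in the data.
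\end{abstract}

\section{Introduction}

Diffusion models learn the constraints that valid images, molecules or trajectories satisfy, without being told what those constraints are. This makes them attractive for design. One adds the gradient of an objective to the sampling dynamics \cite{dps,bansal}, perhaps retrains on the output, and hopes for samples that are valid and better than anything in the training set.

Guo, Yuan, Yang, Chen and Wang \cite{guo} turned this hope into a theorem in a linear model. Their data lie in an unknown subspace and their score is affine. They showed that guidance by a look-ahead loss solves a regularized problem in the subspace, and that fine-tuning on self-generated samples drives the mean sample to the maximum of a concave objective over the whole subspace. This is a guarantee of \emph{extrapolation}, because the maximum may lie far from all the data.

\paragraph{Problem and Challenges.} Real constraints, such as fixed bond lengths or orthogonality of a frame, are curved. The usual route to nonlinear data is to assume an exact score. That route gives up extrapolation, since tilting an exact model keeps it on the support of its training distribution. A \emph{learned} nonlinear score may generalize, but it need not be the score of any distribution, and its backward process need not even reach the final time. Three questions arise. \textit{(i)} Can a score fitted to finitely many points keep guided samples on a curved manifold, far from those points? \textit{(ii)} Is fine-tuning needed, given that self-generated samples carry no new information about the manifold? \textit{(iii)} What does the procedure optimize, and what replaces the quadratic regularizer of the linear theory?

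\paragraph{Scope and Contribution.} We answer these questions for polynomial scores of any degree. We use the guidance, the weighted training loss and the backward process of \cite{guo}. No accuracy of the score is assumed.

\noindent$\bullet$ \textbf{Show that fine-tuning is necessary.} A quadratic score pre-trained on the sphere repels trajectories from half of the sphere. No locally bounded guidance can land there (Proposition~\ref{prop:fail}).

\noindent$\bullet$ \textbf{Prove exact preservation of curved structure.} With fine-tuning, the guided process started from pure noise ends exactly on the manifold with high probability. Each round is a noisy gradient step in a Riemannian metric determined by the data (Theorem~\ref{thm:step}).

\noindent$\bullet$ \textbf{Identify the implicit regularizer.} The limit law of the samples maximizes the expected objective minus a KL penalty to an explicit prior with full support on the manifold (Theorem~\ref{thm:gibbs}). This is our main result.

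\noindent$\bullet$ \textbf{Establish global optimality of individual samples.} On a compact manifold the samples approach the global maximum of any smooth objective. Under a Polyak--{\L}ojasiewicz inequality the rate is $\tilde{\mathcal O}(1/K)$ (Theorem~\ref{thm:global}). Noise of size $\zeta$ in the data leads to constraint violations of order $\zeta$ in the limit law (Theorem~\ref{thm:noise}).

\section{Related Works}

\paragraph{Gradient Guidance.} Differentiating a loss through the denoiser goes back to \cite{dps,bansal}. The closest work is \cite{guo}, whose adaptive algorithm we analyze. Reward-directed generation for subspace data is also studied in \cite{yuan}. Given exact scores, linear tilts and low-dimensional convex tilts can be sampled efficiently \cite{mrr1,mrr2}, while one pass of plug-in guidance is in general biased \cite{db,fk}. These exact-score results concern reweightings of a given distribution.

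\paragraph{Diffusion Models and Manifolds.} Pidstrigach \cite{pid} gave conditions under which a sampler has the same support as its training distribution, and \cite{cao} studies the support under guidance. Learning a manifold by score matching is analyzed in \cite{shen}. Kharitenko et al.\ \cite{land} use a denoiser and its Jacobian for Riemannian optimization, assuming a score that is accurate around the manifold. In our setting most of the manifold may contain no data, and the pre-trained score can be wrong there.

\paragraph{Training on Self-Generated Data.} Iterated retraining is stable when enough real data are kept \cite{bertrand}, and curating the synthetic data optimizes a reward \cite{ferbach}. We work where the real data have small weight and each round adds one sample, and we compute the stationary law.

\paragraph{Learning Algebraic Structure.} It is well known that finitely many points determine the low-degree equations of a variety \cite{vca,breiding}, and that the Christoffel function encodes the support and density of data \cite{ppl}. The volume form used below appears in the study of zeros of random polynomials \cite{ek}. Our contribution is to show that these objects govern guided diffusion.

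\section{Preliminaries: Diffusion Models and Guidance}

\paragraph{Forward Process and Score Matching.} The forward process has marginals $X_t=\alpha(t)X_0+\sqrt{h(t)}Z$, with $\alpha(t)=e^{-t/2}$, $h(t)=1-e^{-t}$ and $Z\sim\cN(0,I_D)$. Let $\cP_m$ be the real polynomials on $\RR^D$ of degree at most $m$, where $m\ge1$. The score fitted to a finite measure $\mu$ minimizes
\begin{equation}\label{eq:sm}
\int_0^T\!\!\int\EE\Big[\Big|s(X_t,t)+\frac{X_t-\alpha(t)x_0}{h(t)}\Big|^2\,\Big|\,X_0=x_0\Big]\mu(\mathrm dx_0)\dd t
\quad\text{over}\quad \mathcal S_m=\{s: s(\cdot,t)\in\cP_m^D\}.
\end{equation}
The minimizer is unique at each $t>0$. The class $\mathcal S_1$ is the linear class of \cite{guo}.

\paragraph{Guided Generation.} A sample is the endpoint $X^\leftarrow_T$ of
\begin{equation}\label{eq:back}
\mathrm dX^\leftarrow_t=\big[\tfrac12X^\leftarrow_t+(s+\G)(X^\leftarrow_t,T-t)\big]\mathrm dt+\mathrm dW_t,\qquad X_0^\leftarrow\sim\cN(0,I_D).
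\end{equation}
Given a gradient $g$, a target $y$ and a schedule $\beta(t)\geq0$, the look-ahead guidance of \cite{guo} is
\begin{equation}\label{eq:gloss}
\G_{loss}(x,t)=-\beta(t)\nabla_x\big(y-g^\top\hat x_0(x,t)\big)^2,\qquad \hat x_0(x,t)=\frac{x+h(t)s(x,t)}{\alpha(t)}.
\end{equation}
Polynomial drifts can explode, and the fitted score can be singular at zero noise. The existence of $X_T^\leftarrow$ is therefore part of what we prove.

\paragraph{Notations.} The objective $f:\RR^D\to\RR$ is $C^\infty$. The pre-training set $\cD$ has $n$ points, empirical law $P_\cD$, mean $\bar\mu$ and covariance $\bar\Sigma$, and $\EE_\cD$ averages over it. Gradients of scalar functions are columns, and $\nabla$ of a vector function is its Jacobian. We write $A^+$ for the pseudoinverse and fix a Euclidean norm $\|\cdot\|$ on $\cP_m$.

\section{A Primer on Nonlinear Structure}

\subsection{Structural Data on an Algebraic Manifold}

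\begin{assumption}[Manifold Data]\label{as}
$M\subset\RR^D$ is a connected smooth submanifold of dimension $d\ge1$, without boundary and closed as a subset of $\RR^D$.
\begin{enumerate}
\item[(a)] At every point of $M$, the gradients of the polynomials in $\cP_m$ that vanish on $M$ span the normal space.
\item[(b)] $\cD\subset M$, and every polynomial in $\cP_m$ that vanishes on $\cD$ vanishes on $M$.
\end{enumerate}
\end{assumption}

The algorithm does not know $M$. Degree $m=1$ gives affine subspaces. Degree $m=2$ already gives spheres, products of circles, rotation groups, and chains of atoms with fixed bond lengths and nondegenerate bond angles. The case $M=\RR^D$ is allowed. Part (b) only concerns the sample size.

\begin{lemma}[A Small Patch Suffices]\label{lem:n}
Assume (a), and let $r=\dim(\cP_m|_M)\le\binom{D+m}{m}$. Draw $\cD$ i.i.d.\ from any law with a density on $M$, however small its support. Then (b) holds almost surely if $n\ge r$, and it fails if $n<r$.
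\end{lemma}

\subsection{Guidance Alone Does Not Extrapolate}

The data determine the equations of $M$. This does not make $M$ attracting for the backward process.

\begin{proposition}[Failure without Fine-Tuning]\label{prop:fail}
Let Assumption~\ref{as} hold with $M$ the unit sphere, $m=2$ and $\bar\mu\ne0$. Let $s$ be fitted to $P_\cD$. For every $T$ and every guidance $\G$ that is bounded on bounded subsets of $\RR^D\times(0,T]$,
\[
\mathbb P\big(X_T^\leftarrow\text{ exists},\ X_T^\leftarrow\in M,\ \bar\mu^\top X_T^\leftarrow<0\big)=0 .
\]
This includes $\G_{loss}$ for all $g$ and $y$ and every bounded schedule.
\end{proposition}

For the linear objective $f(x)=-\bar\mu^\top x$, such guidance never yields a valid sample of positive value, although the maximum is $|\bar\mu|$.

\subsection{The Geometry Induced by the Pre-training Data}

Choose $\phi=(\phi_1,\dots,\phi_r)$ in $\cP_m$ with $\EE_\cD[\phi\phi^\top]=I_r$. By Assumption~\ref{as}(b), this is a basis of $\cP_m|_M$. For $x\in M$ put
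\[
\kappa(x)=|\phi(x)|^2=\max\{p(x)^2:p\in\cP_m,\ \EE_\cD p^2\le1\}\ge1,\qquad \omega(x)=\phi(x)/|\phi(x)| .
\]
Thus $\kappa$ is the leverage score and $1/\kappa$ is the Christoffel function. Since $1$ and the coordinates lie in $\cP_m$, each coordinate of $x\in M$ is a ratio of linear forms in $\omega(x)$, with denominator $\kappa(x)^{-1/2}$. Hence $\omega$ embeds $M$ in a sphere. Let $\fg$ be the metric on $M$ pulled back by $\omega$, and let $\Pi_x$ be the orthogonal projection onto the tangent space at $x$.

\begin{definition}[Local Covariance and Christoffel Prior]\label{def}
With $J_x=\nabla\omega(x)\Pi_x$, set
\[
\Gamma(x)=\kappa(x)^{-1}(J_x^\top J_x)^+,\qquad \pi_0(\mathrm dx)\propto\kappa(x)^{-1}\vol_\fg(\mathrm dx).
\]
\end{definition}

Neither depends on the choice of $\phi$. The range of $\Gamma(x)$ is the tangent space. Appendix~\ref{app:geo} shows that $\pi_0$ can be normalized, and that $\Gamma$ is determined by the data through
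\begin{equation}\label{eq:var}
a^\top\Gamma(x)a=\min\{\EE_\cD p^2: p\in\cP_m,\ p(x)=0,\ \nabla p(x)=a\}.
\end{equation}

\section{Self-Trained Guided Diffusion as a Regularized Optimizer}

\subsection{Fine-Tuning Keeps the Samples on the Manifold}

Algorithm~\ref{alg} is Algorithm~2 of \cite{guo} with the class $\mathcal S_m$, batches of size one and specific tuning parameters. It starts at a training point. All coefficients of the score are refitted in each round.

\begin{algorithm}[h]
\caption{Gradient-Guided Diffusion with Self-Training}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: data $\cD$, objective $f$, starting point $z_0\in\cD$.
\STATE \textbf{Tuning Parameters}: data weight $w\in(0,1)$, strength $\gamma\in[1,w^{-1/2}]$, number of rounds $K$.
\STATE Set $T=\log(1+1/w)$ and $\beta(t)=\frac12\mathbf 1\{e^t-1\le\gamma^{-2}\}$.
\FOR{$k=0,\dots,K-1$}
\STATE \textbf{Fine-tune}: fit $s$ by \eqref{eq:sm} with $\mu=\delta_{z_k}+wP_\cD$.
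\STATE \textbf{Compute Guidance}: form \eqref{eq:gloss} with $g=\nabla f(z_k)$ and $y=g^\top z_k+\gamma$.
\STATE \textbf{Generate}: run \eqref{eq:back} from fresh noise and set $z_{k+1}=X_T^\leftarrow$.
\ENDFOR
\STATE \textbf{Output}: $z_K$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Faithfulness to the Manifold]\label{thm:step}
Let Assumption~\ref{as} hold and let $\cK\subset M$ be compact. There are $c,C,w_0>0$ such that the following holds for $w\le w_0$, $1\le\gamma\le w^{-1/2}$ and $z_k=z\in\cK$. There are a Gaussian vector $\xi\sim\cN(0,w\Gamma(z))$ and an event $\Omega$ of probability at least $1-e^{-c\log^2(1/w)}$, on which $z_{k+1}$ exists, $z_{k+1}\in M$, and
\begin{equation}\label{eq:step}
\Big|z_{k+1}-z-\gamma w\,\Gamma(z)\big(I+\gamma^2w\Gamma(z)\big)^{-1}\nabla f(z)-\xi\Big|\le w\log^C(1/w).
\end{equation}
\end{theorem}

\paragraph{Proof Sketch.} Near $z$, the fitted score is close to that of $\cN(z,w\Gamma(z))$, which gives \eqref{eq:step}. When the noise variance is far below $w$, the pre-training data force the singular part of the score to vanish on $\cD$, and hence on all of $M$. The new sample forces its derivative at $z$ to attract in every normal direction. So the old data locate the manifold, and the new sample makes it attracting at the place where it is needed. Appendices~\ref{app:fit} and~\ref{app:out} give the proof.\hfill$\blacksquare$

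\subsection{The Samples Converge to a Regularized Optimum}

A run \emph{fails} if some $z_k$ does not exist or lies outside $M$. On a failed run we give every function of the output the value zero.

\begin{theorem}[Convergence to the Tilted Christoffel Prior]\label{thm:gibbs}
Let Assumption~\ref{as} hold, let $f$ be bounded above on $M$, and fix $\gamma\ge1$. Define
\begin{equation}\label{eq:gibbs}
\pi_\gamma(\mathrm dx)\propto\frac{e^{2\gamma f(x)}}{\kappa(x)}\vol_\fg(\mathrm dx),
\quad\text{so that}\quad
\pi_\gamma=\operatorname*{argmax}_q\Big\{\EE_qf-\frac1{2\gamma}\mathrm{KL}(q\|\pi_0)\Big\}.
\end{equation}
Then for every bounded continuous $\varphi$,
\[
\lim_{t\to\infty}\ \lim_{w\to0}\ \EE\varphi(z_{\lfloor t/w\rfloor})=\EE_{\pi_\gamma}\varphi .
\]
If $M$ is compact, $\varphi$ is smooth and $w=K^{-7/8}$, then for large $K$ the run fails with probability at most $e^{-c\log^2K}$, and $|\EE\varphi(z_K)-\EE_{\pi_\gamma}\varphi|\le C_{\gamma,\varphi}K^{-1/8}$.
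\end{theorem}

\paragraph{Remarks.} \textbf{(1)} The prior has a positive density on all of $M$. It discourages points of high leverage without excluding them, and this permits extrapolation.

\noindent\textbf{(2)} For $m=1$ we have $\kappa=1+|x-\bar\mu|^2_{\bar\Sigma^{+}}$, and $\pi_0$ has Lebesgue density proportional to $\kappa^{-(d+3)/2}$ on the subspace. The modes of $\pi_\gamma$ maximize $f(x)-\frac{d+3}{4\gamma}\log(1+|x-\bar\mu|^2_{\bar\Sigma^+})$. Leverage is thus the nonlinear counterpart of the Mahalanobis penalty in \cite{guo}.

\noindent\textbf{(3)} Each round uses plug-in guidance, one gradient of $f$ and a misspecified score. The limit is nevertheless an exact exponential tilt by $f$.

\section{Self-Trained Guided Diffusion for Global Optimization}

\subsection{Individual Samples Reach the Global Maximum}

\begin{theorem}[Global Optimality on the Manifold]\label{thm:global}
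Let Assumption~\ref{as} hold and put $f^*=\sup_Mf$.
\begin{enumerate}
\item[(a)] If $M$ is compact, then for every smooth $f$, every $\gamma\ge1$ and large $K$, the choice $w=K^{-7/8}$ gives
\[
f^*-\EE f(z_K)\le\frac{d\log\gamma+C}{2\gamma}+C_\gamma K^{-1/8},
\]
where $C$ does not depend on $\gamma$ or $K$.
\item[(b)] Suppose that, for some $\epsilon,\lambda>0$, the set $\{x\in M:f(x)\ge f(z_0)-\epsilon\}$ is compact and $|\Pi_x\nabla f(x)|^2\ge\lambda(f^*-f(x))$ on it. Take $\gamma=K/\log^2K$ and $w=\gamma^{-2}$. For large $K$, with probability at least $1-e^{-c\log^2K}$, all samples lie on $M$ and
\[
f^*-f(z_K)\le\frac{\log^CK}{K}.
\]
\end{enumerate}
\end{theorem}

Part (a) needs no concavity. As in simulated annealing, $C_\gamma$ can grow very quickly with $\gamma$. Part (b) applies to the example after Proposition~\ref{prop:fail} from every starting point except the minimizer, because $|\Pi_x\nabla f|^2=(f^*+f)(f^*-f)$ there. The same data, score class and guidance thus reach the optimum with fine-tuning, and cannot enter its hemisphere without it.

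\subsection{Noise in the Data Does Not Accumulate}

Noisy data satisfy no polynomial equation, so the samples are free to drift off the manifold from round to round. The limit law shows that this drift stays bounded.

\begin{theorem}[Stability under Noise]\label{thm:noise}
Let $M$ be compact and satisfy Assumption~\ref{as}(a), let $P$ have a density on $M$, and let $f$ be bounded. Draw $\cD$ i.i.d.\ from $P*\cN(0,\zeta^2I)$. There are $c,C>0$, independent of $n,\zeta,\gamma$, such that for $0<\zeta\le c/\gamma$ the following holds with probability at least $1-C/n$. Theorem~\ref{thm:gibbs} applies with $\RR^D$ in place of $M$, and its limit law satisfies
\[
\EE_{\pi_\gamma}f\ge\max_Mf-\frac{d\log\gamma+C}{2\gamma},\qquad
\EE_{\pi_\gamma}p^2\le e^{C\gamma}\zeta^2\|p\|^2\quad\text{for all }p\in\cP_m\text{ vanishing on }M .
\]
\end{theorem}

\section{Conclusion}

Gradient guidance with self-training can optimize over a curved manifold that it has seen only through finitely many points in a small patch. The pre-training data fix the manifold and an explicit prior, and the generated samples keep the backward process stable as it moves. Our analysis uses polynomial scores, exact minimization of the training loss, continuous-time sampling and batches of size one. The constants depend on $M$, $\cD$, $m$ and $f$, and we have not tracked their dependence on the dimension or the size of the patch. Larger batches and learned features remain open.

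\appendix

\section{Geometry of the Data}\label{app:geo}

Fix a compact $\cK\subset M$ and $z\in\cK$. Write $\Pi=\Pi_z$, $\Pi^\perp=I-\Pi$, $J=J_z$, $\Gamma=\Gamma(z)$ and $g=\nabla f(z)$. Constants $c,C$ are uniform over $z\in\cK$ and may change from line to line. By continuity, $c\Pi\preceq\Gamma\preceq C\Pi$.

By Assumption~\ref{as}(a), $M$ is locally the zero set of $D-d$ polynomials with independent gradients. So $M$ is real analytic and is a connected component of a real algebraic set. Thus $\omega(M)$ is a bounded semialgebraic set of dimension $d$. The $d$-dimensional volume of such a subset of the unit ball is bounded in terms of the dimensions and the number and degrees of the defining polynomials \cite[Ch.~5]{yc}. Therefore
\begin{equation}\label{eq:vol}
\vol_\fg(M)<\infty,\qquad\text{and}\quad\vol_\fg(M)\le C(D,m)\ \text{ if }M=\RR^D .
\end{equation}
As $\kappa\geq1$, the measures $\pi_0$ and $\pi_\gamma$ can be normalized.

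\begin{lemma}[A Polynomial Chart]\label{lem:chart}
There is $\chi\in\cP_m^D$ with $\|\chi\|\le C$, $\chi(z)=0$ and $\nabla\chi(z)=I$, such that:
\begin{enumerate}
\item[(a)] $\nu:=\Pi^\perp\chi$ vanishes on $M$, and $\dist(y,M)\le2|\nu(y)|$ when $|y-z|\le c$;
\item[(b)] $\EE_\cD[\chi p]=p(z)\bar\chi+\Gamma\nabla p(z)$ for all $p\in\cP_m$, where $\bar\chi:=-\frac12\Gamma\nabla\log\kappa(z)$;
\item[(c)] $\frac1{2\kappa(z)}\Delta_\fg\chi(z)=-\bar\chi$, where $\Delta_\fg$ is the Laplace--Beltrami operator.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $p\mapsto\nabla p(z)$ sends the polynomials vanishing on $M$ onto the normal space. Its rank is constant in $z$, so its pseudoinverse is continuous. This gives $\nu\in\cP_m^D$ that vanishes on $M$, with $\nu=\Pi^\perp\nu$, $\nabla\nu(z)=\Pi^\perp$ and $\|\nu\|\le C$. Put
\[
\chi^0=\kappa(z)^{-1/2}J^+\phi,\qquad \chi=\chi^0+(I-\nabla\chi^0(z))\nu .
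\]
Since $J^\top\omega(z)=0$ and $J^+J=\Pi$, we have $\chi^0(z)=0$ and $\nabla\chi^0(z)\Pi=\Pi$. Also $\Pi^\perp\chi^0=0$. Hence $\chi(z)=0$, $\nabla\chi(z)=I$ and $\Pi^\perp\chi=\nu$.

Near $z$, $M$ is a graph over its tangent space. For $y$ near $z$, take the nearby $x\in M$ with $\Pi x=\Pi y$. Then $|\nu(y)|=|\nu(y)-\nu(x)|\ge|y-x|/2$, which proves (a).

For (b), write $p=a^\top\phi$ on $M$. Then
\[
\EE_\cD[\chi p]=\kappa(z)^{-1/2}J^+a=\kappa(z)^{1/2}\,\Gamma J^\top a=\kappa(z)^{1/2}\,\Gamma\,\nabla(p\kappa^{-1/2})(z),
\]
and the product rule gives the claim.

For (c), note that $\chi=(\kappa/\kappa(z))^{1/2}J^+\omega$ on $M$. The factor $J^+\omega$ vanishes at $z$ and has differential $\Pi$ there. Its Laplacian vanishes at $z$, because the Laplacian of the isometric embedding $\omega$ is orthogonal to the range of $J$. The inverse metric is $\kappa\Gamma$, so the product rule gives $\Delta_\fg\chi(z)=\kappa(z)\Gamma\nabla\log\kappa(z)$.
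\end{proof}

If $p(z)=0$ and $\nabla p(z)=a$, part (b) gives $\EE_\cD[(a^\top\chi)p]=a^\top\Gamma a=\EE_\cD(a^\top\chi)^2$. Cauchy--Schwarz now proves \eqref{eq:var}.

We also sort polynomials by their order of vanishing. Let $\mathcal I_j$ consist of the $p\in\cP_m$ with $\nabla^ip=0$ on $M$ for all $i<j$. Then $\mathcal I_0=\cP_m$ and $\mathcal I_{m+1}=0$. Write $p=\sum_{j=0}^mp^{[j]}$ with $p^{[j]}\in\mathcal I_j\cap\mathcal I_{j+1}^\perp$, and define
\[
q_{v,x}(p,p')=\sum_{j=0}^m\frac{v^j}{j!}\big\langle\nabla^jp(x),\nabla^jp'(x)\big\rangle .
\]

\begin{lemma}[Orders of Vanishing]\label{lem:filt}
For $0<v\le1$ and $p\in\cP_m$, we have $\sum_jv^j\|p^{[j]}\|^2\le C\,\EE_{x\in\cD}\,q_{v,x}(p,p)$.
\end{lemma}

\begin{proof}
Apply Assumption~\ref{as}(b) to partial derivatives. It shows that $(\EE_\cD|\nabla^j\cdot|^2)^{1/2}$ is a norm on $\mathcal I_j\cap\mathcal I_{j+1}^\perp$. On $M$ we have $\nabla^jp=\sum_{i\le j}\nabla^jp^{[i]}$. Hence $\|p^{[j]}\|\le C(\EE_\cD|\nabla^jp|^2)^{1/2}+C\sum_{i<j}\|p^{[i]}\|$. Multiply by $v^{j/2}$ and use induction on $j$.
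\end{proof}

\section{Characterization of the Fine-Tuned Score}\label{app:fit}

\paragraph{Change of Variables.} Put $v=h(t)/\alpha(t)^2=e^t-1$ and $V=1/w$. Divide the state by $\alpha(t)$ and translate so that $z=0$; call the result $Y_v$. The norm on $\cP_m$ is translated too. Write the look-ahead estimate in these coordinates as $\hat x_v(y)=y-N_v(y)$. Problem \eqref{eq:sm} says that $N_v\in\cP_m^D$ minimizes
\begin{equation}\label{eq:ls}
\int\EE\big|N(x+\sqrt vZ)-\sqrt vZ\big|^2\mu(\mathrm dx),\qquad\mu=\delta_0+wP_\cD .
\end{equation}
The process runs from $v=V$ down to $v=0$. We write $\mathrm dv$ for the positive time increment and $W$ for a Brownian motion in this direction. Equations \eqref{eq:back} and \eqref{eq:gloss} become
\begin{equation}\label{eq:Y}
\mathrm dY_v=\Big[-\frac{N_v(Y_v)}v+G_v(Y_v)\Big]\mathrm dv+\mathrm dW_v,\qquad
G_v=\mathbf 1_{\{v\le\gamma^{-2}\}}\,(\gamma-g^\top\hat x_v)\,(\nabla\hat x_v)^\top g .
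\end{equation}
The initial state is $Y_V=\sqrt{1+V}\,Z_0+O(1)$, with $Z_0$ standard Gaussian and a deterministic shift.

The operator $\sH_v=e^{-v\Delta/2}$ is a finite sum on $\cP_m$ and is invertible. The Hermite expansion gives, for $y=x+\sqrt vZ$,
\[
\EE\,\sH_vp(y)=p(x),\qquad\EE[\sH_vp(y)\sqrt vZ]=v\nabla p(x),\qquad\EE[\sH_vp(y)\,\sH_vp'(y)]=q_{v,x}(p,p').
\]
Write $N_v=\sH_v\tilde N_v$ and $Q_v=\int q_{v,x}\,\mu(\mathrm dx)$. The normal equations of \eqref{eq:ls} are the vector identities
\begin{equation}\label{eq:normal}
Q_v(\tilde N_v,p)=v\int\nabla p\dd\mu\qquad(p\in\cP_m).
\end{equation}

\paragraph{An Approximate Solution.} Set
\[
\Sigma_v=w\Gamma+vI,\quad B_v=v\Sigma_v^{-1},\quad A_v=I-B_v,\quad b=\frac{w}{1+w}\bar\chi,\quad\rho_v=\sqrt{v(v+w)} .
\]
Then $\|A_v\|\le Cw/(v+w)$, $\|\Pi B_v\|\le Cv/(v+w)$, $\Pi^\perp B_v=\Pi^\perp$ and $\Pi b=b$. Define the error $e_v$ by
\begin{equation}\label{eq:dec}
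\tilde N_v=B_v(\chi-b)+e_v,\qquad\text{so that}\quad N_v=B_v(\sH_v\chi-b)+\sH_ve_v .
\end{equation}

\begin{lemma}[Coefficient Bounds]\label{lem:coef}
For $0<v\le1$ and all $j$, we have $e_v(0)=-w\EE_\cD e_v$ and
\[
|\nabla^je_v(0)|\le C\rho_vv^{-j/2},\qquad\|e_v^{[j]}\|\le Cw^{-1/2}\rho_vv^{-j/2},\qquad\|e_v\|\le Cw^{-m-1}.
\]
\end{lemma}

\begin{proof}
Insert $B_v(\chi-b)$ in the left side of \eqref{eq:normal}. By Lemma~\ref{lem:chart}(b), the terms with $j=0$ sum to
\[
B_v\big[w\Gamma\nabla p(0)+wb\,(p(0)-\EE_\cD p)\big].
\]
The term with $j=1$ at the origin is $vB_v\nabla p(0)$. Since $B_v\Sigma_v=vI$, these account for the term $v\nabla p(0)$ on the right side.

Three residuals remain. We bound each by a multiple of $Q_v(p,p)^{1/2}$, using Cauchy--Schwarz. The term containing $b$ contributes at most $Cv$, since $|B_vb|\le Cv$. The first-order terms on $\cD$ contribute at most $C\sqrt{wv}$. The terms with $j\ge2$ contribute at most $Cv$. Hence $|Q_v(e_v,p)|\le C\rho_vQ_v(p,p)^{1/2}$, so each coordinate $e$ of $e_v$ satisfies $Q_v(e,e)\le C\rho_v^2$. This gives the first bound, and Lemma~\ref{lem:filt} gives the second. For $p=1$ all residuals vanish, which gives the identity.

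For the last bound, let $a$ be a coordinate of $\tilde N_v$. Test \eqref{eq:normal} with $p=\sum_{i\ge j}a^{[i]}$, and put $S^2=\sum_{i\ge j}v^i\|a^{[i]}\|^2$. Since $\mu$ is supported on $M$, every nonzero term involving $a^{[i]}$ carries a factor at most $v^i$. Lemma~\ref{lem:filt} gives
\[
cwS^2\le Q_v(p,p)\le C(1+\|a-p\|)\sum_{i\ge j}v^i\|a^{[i]}\|\le C(1+\|a-p\|)\,v^{j/2}S .
\]
Thus $\|a^{[j]}\|\le Cw^{-1}(1+\sum_{i<j}\|a^{[i]}\|)$, and induction finishes the proof.
\end{proof}

Put $\ell=\log(1/w)$ and $\ell_v=\log(1/\min\{v,w\})$. From now on $w$ is small, and $a\lesssim a'$ or $a=\tilde O(a')$ means $|a|\le\ell^Ca'$. Define the tubes
\[
\cT_v=\big\{y:\ |y|\le\ell^2\sqrt{v+w},\ \text{ and }\ |\nu(y)|\le\ell_v^2\sqrt v\ \text{ if }v\le w\big\}.
\]

\begin{lemma}[The Score in the Tube]\label{lem:tube}
Let $y\in\cT_v$.
\begin{enumerate}
\item[(a)] If $w^{4m+8}\le v\le w^{1/3}$, then $|\nabla^i\sH_ve_v(y)|\lesssim\rho_vv^{-i/2}$ for all $i$.
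\item[(b)] If $0<v\le w^{1/3}$, then $|\sH_ve_v(y)|\lesssim\ell_v^2\rho_v$ and $|\nabla\sH_ve_v(y)|\lesssim\rho_v/\sqrt v$.
\item[(c)] If $w\le v\le V$, then $|N_v(y)-B_vy|+\sqrt v\,|\nabla N_v(y)-B_v|\lesssim\sqrt w$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a) and (b), let $x=0$ if $v>w$, and let $x$ be a nearest point of $M$ to $y$ if $v\le w$. In both cases $x\in M$, $|x|\lesssim\sqrt w$ and $|y-x|\le2\ell_v^2\sqrt v$. On $M$, the derivative $\nabla^je_v$ involves only the components $e_v^{[i]}$ with $i\le j$. Lemma~\ref{lem:coef} therefore gives
\[
|\nabla^je_v(x)|\le|\nabla^je_v(0)|+C|x|\sum_{i\le j}\|e_v^{[i]}\|\lesssim\rho_vv^{-j/2}.
\]
If $v\ge w^{4m+8}$, then $\ell_v\le C\ell$, and Taylor's formula at $x$ proves (a) and (b). If $v<w^{4m+8}$, expand only to first order. The remainders in $\sH_ve_v$ and in its gradient are at most $C\|e_v\|\ell_v^4v$ and $C\|e_v\|\ell_v^2\sqrt v$. Here $\|e_v\|\ell_v^4\sqrt v\le Cw\,\ell_v^4v^{1/4}\le Cw$, so (b) follows.

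For (c), compare $N_v$ with $N(y)=y$ in \eqref{eq:ls}. This gives $\EE|\hat x_v(\sqrt vZ)|^2\le w\EE_\cD|x|^2\le Cw$. So the polynomial $u\mapsto\hat x_v(\sqrt vu)$ has coefficients of size $O(\sqrt w)$, and $|\hat x_v(y)|+\sqrt v|\nabla\hat x_v(y)|\lesssim\sqrt w$. The function $A_vy$ obeys the same bound, and $N_v(y)-B_vy=A_vy-\hat x_v(y)$.
\end{proof}

\section{Characterization of the Output of the Backward Process}\label{app:out}

\subsection{Proof of Theorem~\ref{thm:step}}

\paragraph{Step 1: Linearizing the drift.} Let $r_v=\rho_v$ for $v\le\sqrt w$, and $r_v=\sqrt w$ for larger $v$. Then $r_v\le\min\{\rho_v,2\sqrt w\}$ and $r_v/\sqrt v\le2w^{1/4}$. For $v\le\sqrt w$ and $y\in\cT_v$, we have $|\sH_v\chi(y)-b-y|\lesssim v+w$ and $|\nabla\sH_v\chi(y)-I|\lesssim\sqrt{v+w}$. Together with \eqref{eq:dec} and Lemma~\ref{lem:tube}, this gives, for all $v\le V$ and $y\in\cT_v$,
\begin{gather*}
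|\Pi(N_v(y)-B_vy)|\lesssim\ell_v^2r_v,\qquad|\Pi^\perp(N_v(y)-B_vy)|\lesssim\ell_v^2r_v+w,\\
|\nabla\hat x_v(y)-A_v|\lesssim r_v/\sqrt v,\qquad|\hat x_v(y)|\lesssim\sqrt w .
\end{gather*}
Hence, for $v\le\gamma^{-2}\le1$,
\begin{equation}\label{eq:Gerr}
|G_v(y)-\gamma A_vg|\lesssim\gamma r_v/\sqrt v+\sqrt w\le2r_v/v,\qquad|G_v(y)|\le C\gamma .
\end{equation}
In the tube, the drift in \eqref{eq:Y} thus equals $-\Sigma_v^{-1}y+\mathbf 1_{\{v\le\gamma^{-2}\}}\gamma A_vg+\cE_v(y)$, where
\begin{equation}\label{eq:E}
|\Pi\cE_v|\lesssim\ell_v^2r_v/v,\qquad|\Pi^\perp\cE_v|\lesssim(\ell_v^2r_v+w)/v .
\end{equation}

\paragraph{Step 2: The Gaussian comparison.} Let $\mathrm dL_v=-\Sigma_v^{-1}L_v\dd v+\mathrm dW_v$, with $L_V=\Sigma_V^{1/2}Z_0$. The propagator from level $u$ to level $v\le u$ is $\Sigma_v\Sigma_u^{-1}$, so $\operatorname{Cov}(L_v,L_u)=\Sigma_v$. Thus $L_0\sim\cN(0,w\Gamma)$, and $v\mapsto L_v-L_0$ is a Brownian motion independent of $L_0$. The linear part of the guidance adds the shift
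\[
a_v=\gamma\int_v^V\mathbf 1_{\{u\le\gamma^{-2}\}}\Sigma_v\Sigma_u^{-1}A_ug\dd u,\qquad|a_v|\le C\gamma w\le C\sqrt w,\qquad a_0=\gamma w\Gamma(I+\gamma^2w\Gamma)^{-1}g .
\]
Stop $Y$ when it first leaves the interior of the tube. Let $\Omega$ be the event that $|Z_0|\le\ell$, that $|L_v|\le\ell\sqrt{v+w}$ for all $v\le V$, and that
\begin{equation}\label{eq:mart}
\Big|\int_v^wu^{-1}\nabla\nu(Y_u)\dd W_u\Big|\le\ell_v/\sqrt v\qquad\text{for all }0<v\le w,
\end{equation}
where the integrand is zero after stopping. The martingale in \eqref{eq:mart} has quadratic variation at most $C/v$. By the exponential martingale inequality, \eqref{eq:mart} fails on $[2^{-j-1}w,2^{-j}w]$ with probability at most $Ce^{-c(\ell+j)^2}$. The bound on $L$ follows in the same way from $O(\ell)$ dyadic blocks of $v+w$. Hence $\mathbb P(\Omega^c)\le e^{-c\ell^2}$.

On $\Omega$ the process starts inside the tube, and up to the stopping level
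\begin{equation}\label{eq:duh}
Y_v-L_v-a_v=\Sigma_v\Sigma_V^{-1}(Y_V-L_V)+\int_v^V\Sigma_v\Sigma_u^{-1}\cE_u(Y_u)\dd u .
\end{equation}
The first term is $O(w(v+w))$. The propagator has norm at most $C(v+w)/(u+w)$, and it equals $v/u$ on the normal space. By \eqref{eq:E}, the integral is
\[
\lesssim w+(v+w)\int_v^V\frac{\ell_u^2\,r_u}{u(u+w)}\dd u .
\]
The bound $r_u\le\rho_u$ shows that this is $\lesssim v+w$. For $v\ge w$, the bound $r_u\le2\sqrt w$ shows that it is also $\lesssim\sqrt w$. Therefore
\begin{equation}\label{eq:close}
|Y_v-L_v-a_v|\lesssim\min\{v+w,\ w^{1/4}\sqrt{v+w}\}.
\end{equation}
In particular $|Y_v|\le2\ell\sqrt{v+w}$, so the first constraint of the tube is never reached.

\paragraph{Step 3: Landing on the manifold.} At $v=w$ we have $|\nu(Y_w)|\le C\ell\sqrt w$, so the second constraint holds strictly when it begins. Let $v\le w$ and $y\in\cT_v$. By \eqref{eq:dec} and Lemma~\ref{lem:tube}(b),
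\[
|N_v(y)|\le C\ell_v^2\sqrt v,\qquad|\Pi^\perp N_v(y)-\nu(y)|\lesssim\sqrt w\,\ell_v^2\sqrt v .
\]
Also $|\nabla\nu(y)-\Pi^\perp|\lesssim\sqrt w$ and $|G_v(y)|\le Cv^{-1/2}$. It\^o's formula gives
\[
\mathrm d\nu(Y_v)=\big[-\nu(Y_v)/v+R_v\big]\mathrm dv+\nabla\nu(Y_v)\dd W_v,\qquad|R_v|\le\big(C+\ell^C\sqrt w\,\ell_v^2\big)v^{-1/2}.
\]
Solve this equation with the propagator $v/u$ and use \eqref{eq:mart}. For small $w$,
\[
|\nu(Y_v)|\le C\big(\ell_v+\ell^C\sqrt w\,\ell_v^2\big)\sqrt v\le\tfrac12\ell_v^2\sqrt v .
\]
So on $\Omega$ the process is never stopped. Its drift is $O(\ell_v^2v^{-1/2})$ near $v=0$, which is integrable, so $Y_0$ exists. Since $\nu(Y_0)=0$, Lemma~\ref{lem:chart}(a) gives $Y_0\in M$. Letting $v\to0$ in \eqref{eq:close} proves \eqref{eq:step} with $\xi=L_0$.\qed

\subsection{The Exact Drift}

The error in \eqref{eq:step} has the same order as the drift that determines the limit law. We now compute its mean.

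\begin{proposition}[Mean of One Round]\label{prop:mean}
For fixed $\gamma$, uniformly over $z\in\cK$,
\[
\EE[\chi(Y_0);\Omega]=w(\bar\chi+\gamma\Gamma g)+\tilde O(w^{7/6}).
\]
\end{proposition}

\begin{proof}
Here $|a_v|\le Cw$, so \eqref{eq:close} gives $Y_v=L_v+\tilde O(v+w)$ on $\Omega$. If a random variable has second moment at most $w^{-C}$, restricting its expectation to $\Omega$ changes it by less than any power of $w$. We use this without further comment. Project \eqref{eq:duh} by $\Pi$ and let $v\to0$. This gives
\begin{equation}\label{eq:mean}
\EE[\Pi Y_0;\Omega]=\gamma w\Gamma g+\int_0^VA_v\,\EE[\cE_v(Y_v);\Omega]\dd v+O(w^2).
\end{equation}
The guidance part of $\cE_v$ is $\tilde O(w^{1/4})$ by \eqref{eq:Gerr}, so it contributes $\tilde O(w^{5/4})$. The other part is $-(N_v(Y_v)-B_vY_v)/v$. By Lemma~\ref{lem:tube}(c), its contribution from $v\ge w^{1/3}$ is $\tilde O(w^{7/6})$. For $v\le w^{1/3}$ we treat the two terms of \eqref{eq:dec} separately.

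\emph{The chart term.} Let $\mathsf Q=\frac12\nabla^2\chi(0)$, viewed as a linear map from matrices to $\RR^D$. In the tube,
\[
\sH_v\chi(y)-b-y=\mathsf Q[yy^\top-vI]-b+\tilde O((v+w)^{3/2}).
\]
At $y=Y_v$, its mean on $\Omega$ is $w\mathsf Q[\Gamma]-b+\tilde O((v+w)^{3/2})$. The weight $A_vB_v/v=w\Gamma\Sigma_v^{-2}$ has norm at most $Cw/(v+w)^2$, and its integral over $(0,w^{1/3})$ is $\Pi+O(w^{2/3})$. So this term contributes $w\bar\chi-w\Pi\mathsf Q[\Gamma]+\tilde O(w^{7/6})$ to \eqref{eq:mean}.

\emph{The error term.} By Lemma~\ref{lem:tube}(b), the levels $v\le w^{3/2}$ contribute $\tilde O(w^{5/4})$. Now let $w^{3/2}\le v\le w^{1/3}$. If $|L_0|\le\ell\sqrt w$, let $X$ be the point of $M$ near $0$ with $\Pi X=L_0$. Otherwise let $X=0$. Then $|\EE X|+\EE|X|^2\lesssim w$. Put $Y'=X+L_v-L_0$. On $\Omega$ we have $|Y_v-Y'|\lesssim v+w\le2w^{1/6}\sqrt v$. Taylor's formula at $Y_v$ and Lemma~\ref{lem:tube}(a) give
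\[
|\sH_ve_v(Y_v)-\sH_ve_v(Y')|\lesssim w^{1/6}\rho_v .
\]
The vector $L_v-L_0\sim\cN(0,vI)$ is independent of $X$, and $X\in M$. Hence
\[
\EE\,\sH_ve_v(Y')=\EE\,e_v(X)=\EE\,e_v^{[0]}(X).
\]
By Lemma~\ref{lem:coef}, $e_v^{[0]}(0)=-w\EE_\cD e_v^{[0]}$. Expanding $e_v^{[0]}$ at $0$ shows that the last expectation is $\lesssim w\|e_v^{[0]}\|\le C\sqrt w\rho_v$. The contribution of these levels is therefore
\[
\lesssim w^{1/6}\int_0^1\frac{w}{v+w}\,\frac{\rho_v}v\dd v\lesssim w^{7/6}.
\]

Finally, $\nu(Y_0)=0$ on $\Omega$, so $\chi(Y_0)=\Pi Y_0+\Pi\mathsf Q[Y_0Y_0^\top]+\tilde O(w^{3/2})$. The middle term has mean $w\Pi\mathsf Q[\Gamma]+\tilde O(w^{3/2})$, which cancels the corresponding part of the chart term.
\end{proof}

\section{Proofs of the Remaining Results}

\subsection{Proof of Lemma~\ref{lem:n}}
$M$ is connected and analytic, so a nonzero element of $\cP_m|_M$ has a null zero set. Consider the space of elements vanishing at the points drawn so far. While it is nonzero, the next point almost surely lowers its dimension by one. No point lowers it by more.\qed

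\subsection{Proof of Proposition~\ref{prop:fail}}
Use the variables of Appendix~\ref{app:fit} with $\mu=P_\cD$ and no translation. The last part of the proof of Lemma~\ref{lem:coef}, with $1$ in place of $w$, gives $\|\tilde N_v\|\le C$ for $v\le1$. In particular, $\G_{loss}$ is locally bounded when $\beta$ is bounded.

The space $\mathcal I_1$ is spanned by $p_0=|y|^2-1$, so $\tilde N_v=\tilde N_v^{[0]}+u_vp_0$ for a vector $u_v$. Testing \eqref{eq:normal} with the coordinates of $\tilde N_v^{[0]}$ gives $\|\tilde N_v^{[0]}\|=O(v)$. Testing with $p_0$ gives $4vu_v=2v\bar\mu+O(v^2)$. Thus
\[
N_v(y)=\tfrac12(|y|^2-1)\bar\mu+O(v)\qquad\text{locally uniformly in }y .
\]
Let $R_v=|Y_v|-1$ and $U=\{y:\frac12<|y|<2,\ \bar\mu^\top y<0\}$. While $Y_v\in U$, the drift of $R_v$ is
\[
-\frac{(|Y_v|+1)\,\bar\mu^\top Y_v}{2v|Y_v|}\,R_v+O(1),
\]
and its first term has the sign of $R_v$. Tanaka's formula gives $\mathrm d|R_v|\ge-C\dd v+\mathrm d\widetilde W_v$ in $U$. Here $\widetilde W$ integrates the unit vector $\operatorname{sgn}(R)Y/|Y|$ against $W$, with $\operatorname{sgn}(0)=-1$ and with a fixed unit vector used outside $U$ and after any explosion. So $\widetilde W$ is a standard Brownian motion.

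Suppose the process converges to a point of $M\cap U$. Then for all small $v$, the increment of $\widetilde W$ over the final interval of length $v$ is at most $Cv$. The final time is deterministic. By the law of the iterated logarithm for the reversed Brownian motion, this has probability zero.\qed

\subsection{Proof of Theorem~\ref{thm:gibbs}}
Let $\tilde z_k$ be the Markov chain on $M$ that follows the algorithm on $\Omega$ and stays in place on $\Omega^c$. Until it leaves a given compact set, it agrees with the algorithm for $K$ rounds, except with probability $Ke^{-c\ell^2}$.

\emph{The generator.} Near $z$, the map $\chi|_M$ is a chart with values in the tangent space. By Theorem~\ref{thm:step} and Proposition~\ref{prop:mean}, a step in this chart has size $\tilde O(\sqrt w)$, mean $w(\bar\chi+\gamma\Gamma g)+\tilde O(w^{7/6})$ and second moment $w\Gamma+\tilde O(w^{3/2})$. Consider
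\[
\cL\psi=\frac1{2\kappa}\Delta_\fg\psi+\nabla(\gamma f-\log\kappa)^\top\Gamma\,\nabla\psi
=\frac{\kappa e^{-2\gamma f}}2\operatorname{div}_\fg\big(\kappa^{-2}e^{2\gamma f}\nabla_\fg\psi\big).
\]
Its second-order coefficient is $\Gamma/2$. By Lemma~\ref{lem:chart}(b) and (c),
\[
\cL\chi(z)=-\bar\chi+\gamma\Gamma g+2\bar\chi=\bar\chi+\gamma\Gamma g .
\]
These coefficients match the moments of the step. Taylor's formula in the chart gives, locally uniformly in $z$,
\begin{equation}\label{eq:gen}
\EE[\psi(\tilde z_{k+1})\mid\tilde z_k=z]=\psi(z)+w\cL\psi(z)+O(w^{8/7}\|\psi\|_{C^3}).
\end{equation}
The divergence form shows that $\cL$ is symmetric in $L^2(\pi_\gamma)$. The second formula in \eqref{eq:gibbs} is the Gibbs variational principle.

\emph{General $M$.} The operator $2\cL$ is the weighted Laplacian for the metric $\kappa\fg$ and the measure $\pi_\gamma$. Taking $p$ affine in \eqref{eq:var} gives $\Gamma(x)\preceq C(1+|x|^2)I$. Since $M$ is closed, the metric $\kappa\fg$ is complete. A complete weighted manifold of finite measure is stochastically complete \cite[Ch.~11]{grig}. So the diffusion generated by $\cL$ does not explode and preserves $\pi_\gamma$. It is elliptic and $M$ is connected, so its law converges to $\pi_\gamma$ from every starting point.

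The jumps of $\tilde z$ tend to zero and \eqref{eq:gen} holds locally uniformly. By the diffusion approximation theorem \cite[Sec.~11.2]{sv}, the process $\tilde z_{\lfloor t/w\rfloor}$ converges in law to this diffusion up to its exit from a large ball. Nonexplosion lets the ball grow. The probability of disagreement with the algorithm tends to zero, which proves the double limit.

\emph{Compact $M$.} Let $u_t=e^{t\cL}\varphi-\EE_{\pi_\gamma}\varphi$. The spectral gap and elliptic regularity give $\|u_t\|_{C^4}\le Ce^{-ct}$. Also $u_{t+w}=u_t+w\cL u_t+O(w^2\|u_t\|_{C^4})$. By \eqref{eq:gen},
\[
|\EE u_t(\tilde z_{k+1})-\EE u_{t+w}(\tilde z_k)|\le Cw^{8/7}e^{-ct}.
\]
Take $t=(K-k-1)w$ and sum over $k<K$. This gives $|\EE u_0(\tilde z_K)|\le C(e^{-cwK}+w^{1/7})$. Now set $w=K^{-7/8}$.\qed

\subsection{Proof of Theorem~\ref{thm:global}}
(a) Let $x^*$ be a maximizer. Since $\pi_0$ has a positive continuous density, the ball of radius $c/\gamma$ about $x^*$ has mass at least $c\gamma^{-d}$. As $\mathrm{KL}(\pi_\gamma\|\pi_0)\ge0$,
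\begin{equation}\label{eq:lap}
\EE_{\pi_\gamma}f\ge\frac1{2\gamma}\log\EE_{\pi_0}e^{2\gamma f}\ge f^*-\frac{d\log\gamma+C}{2\gamma}.
\end{equation}
Apply Theorem~\ref{thm:gibbs} with $\varphi=f$.

(b) Let $\cK$ be the compact superlevel set, $\eta=1/\gamma=\sqrt w$ and $\Delta_k=f^*-f(z_k)$. If $z_k\in\cK$, then \eqref{eq:step} gives, on $\Omega$,
\[
\Delta_{k+1}\le\Delta_k-c\eta|\Pi g|^2-g^\top\xi+\eta^2\ell^C .
\]
The Gaussian variable $g^\top\xi$ has variance at most $C\eta^2|\Pi g|^2$. Take $\theta=c_1/\eta$ with $c_1$ small. The assumed inequality for $|\Pi g|^2$ then gives
\[
\EE[e^{\theta\Delta_{k+1}};\Omega\mid z_k]\le\exp\big(\theta(1-c_2\eta)\Delta_k+\eta\ell^C\big).
\]
Let $F_k$ be the event that $z_0,\dots,z_{k-1}\in\cK$ and that $\Omega$ held in the first $k$ rounds. Put $H_k=\log\EE[e^{\theta\Delta_k};F_k]$. Jensen's inequality gives $H_{k+1}\le(1-c_2\eta)H_k+\eta\ell^C$, so $H_k\le e^{-c_2\eta k}\theta\Delta_0+\ell^C$. By Markov's inequality,
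\[
\mathbb P\big(F_k,\ \Delta_k>e^{-c_2\eta k}\Delta_0+\eta\ell^{C}\big)\le e^{-\ell^2}.
\]
For large $K$ we have $\eta\ell^C<\epsilon$, so the complementary bound on $\Delta_k$ keeps $z_k$ in $\cK$. Take a union bound over $k\le K$ and over the events $\Omega^c$. Since $\eta K=\log^2K$, the claim follows.\qed

\subsection{Proof of Theorem~\ref{thm:noise}}
Keep the spaces $\mathcal I_j$ of the true manifold $M$. For each $j$, take an orthonormal basis of $\mathcal I_j\cap\mathcal I_{j+1}^\perp$ and multiply it by $\zeta^{-j}$. Collect these polynomials in a vector $\psi$. For $x\in M$, Taylor's formula gives $|\psi(x+\zeta u)|\le C(1+|u|)^m$.

The proof of Lemma~\ref{lem:filt} applies with $P$ in place of $P_\cD$. With the equivalence of norms on polynomials in $Z$, it gives
\[
\EE_{x\sim P}\,\EE\,p(x+\zeta Z)^2\ge c\,\EE_{x\sim P}\,q_{\zeta^2,x}(p,p)\ge c\sum_j\zeta^{2j}\|p^{[j]}\|^2 .
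\]
So the population Gram matrix of $\psi$ lies between $cI$ and $CI$, and $\psi$ has bounded fourth moments, uniformly in $\zeta$. By Chebyshev's inequality, $cI\preceq\EE_\cD[\psi\psi^\top]\preceq CI$ with probability at least $1-C/n$. We work on this event.

No nonzero element of $\cP_m$ vanishes on $\cD$, so Assumption~\ref{as} holds for $\RR^D$. Let $\phi,\kappa,\omega,\fg$ now be the objects on $\RR^D$. Then $\kappa\le C|\psi|^2$, and $\EE_\cD p^2\le C\zeta^{2j}\|p\|^2$ for $p\in\mathcal I_j$.

Let $x^*$ maximize $f$ on $M$, and let $\nu$ be as in the first step of the proof of Lemma~\ref{lem:chart} at $x^*$. For $\zeta\le\varrho\le c$ put $U=\{y:|y-x^*|\le\varrho,\ \dist(y,M)\le\zeta\}$. On $U$ we have $\kappa\le C$. The functions $1$, $y$ and $\nu(y)/\zeta$ are linear in $\phi(y)$ with bounded coefficients. Hence $y$ and $\nu(y)/\zeta$ are ratios of bounded linear forms in $\omega(y)$, with denominator $\kappa^{-1/2}\ge c$. Differentiating gives
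\[
\fg\succeq c\big(I+\zeta^{-2}\nabla\nu^\top\nabla\nu\big)\quad\text{on }U .
\]
So $\vol_\fg$ has Lebesgue density at least $c\zeta^{d-D}$ on $U$, while $U$ has Lebesgue measure at least $c\varrho^d\zeta^{D-d}$. Thus $\int_U\kappa^{-1}\dd\vol_\fg\ge c\varrho^d$.

Together with \eqref{eq:vol}, this shows that the normalizing constant of $\pi_0$ lies between $c$ and $C$, and that $\pi_0(U)\ge c\varrho^d$. The choice $\varrho=c/\gamma$ gives \eqref{eq:lap}. For $p\in\mathcal I_1$ we have $p^2/\kappa\le\EE_\cD p^2\le C\zeta^2\|p\|^2$ everywhere. By \eqref{eq:vol} again, $\EE_{\pi_0}p^2\le C\zeta^2\|p\|^2$. Since $f$ is bounded, $\mathrm d\pi_\gamma/\mathrm d\pi_0\le e^{C\gamma}$, which completes the proof.\qed

\end{document}
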